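\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cF}{\mathcal C}

\begin{document}

\title{Closed Forms for the Canonical Barrier on Semi-Homogeneous Convex Cones in \texorpdfstring{$\mathbb R^4$}{R4}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Closed Forms for the Canonical Barrier}
\institute{}
\maketitle

\begin{abstract}
On a semi-homogeneous convex cone, the Monge--Amp\`ere equation for the canonical barrier becomes an ordinary differential equation. In dimension three it can always be solved by elliptic integrals. We decide, for every semi-homogeneous cone in $\R^4$, whether the barrier has a closed form, allowing algebraic functions, solutions of linear differential equations, composition, and inversion. A closed form exists if and only if the boundary is projectively minimal. In particular, there is none on the logarithmic-parabolic cone, and none on the mixed-power cones, modelled on $x>y^2/2\pm|w|^p$, unless $p=2$, $-2$, or $2/3$. For the last two exponents the barrier is the logarithm of an explicit algebraic function.

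\keywords{Convex cones \and Canonical barrier \and Monge--Amp\`ere equation \and Abel equation \and Projectively minimal surface}
\end{abstract}

\section{Introduction}

A cone is useful in an interior-point method when a self-concordant barrier on it can be evaluated. Every proper convex cone $K\subset\R^n$ carries a barrier with parameter $n$, the canonical barrier \cite{HilCan,Fox}. It is the only function $F:K^\circ\to\R$ with
\begin{equation}\label{eq:ma}
\det F''=e^{2F},\qquad F''\succ0,\qquad F|_{\partial K}=+\infty .
\end{equation}
It is real analytic, its level sets are complete hyperbolic affine spheres, and
\begin{equation}\label{eq:aut}
F(gx)=F(x)-\log|\det g|,\qquad g\in\Aut(K).
\end{equation}
If $K$ is \emph{semi-homogeneous}, meaning that $\Aut(K)$ has orbits of codimension at most one, then \eqref{eq:aut} turns \eqref{eq:ma} into an ordinary differential equation (ODE).

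Hildebrand \cite{HilAn} solved this ODE for all such cones in $\R^3$. Valiakhmetov, Obzherin, Chernov, and Hildebrand derived it for six families in $\R^4$ \cite{Red} and then classified the four-dimensional cones \cite{Class}. They found first integrals for the four families with an abelian symmetry group, and left the two nonabelian families as boundary-value problems for numerical solution.

In this paper we ask whether formulas can exist in the remaining cases, and which property of a cone decides this. We show that in $\R^4$ the answer depends only on the local geometry of the boundary. The canonical barrier has a closed form exactly when the boundary is a projectively minimal surface in the sense of Thomsen \cite{Thomsen}. This holds for all cones of abelian type and for few others. The two boundary-value problems of \cite{Red} have no closed-form solution, except for the parameter value $\gamma=1$. On the other hand, two isolated nonabelian cones have algebraic affine spheres.

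Our treatment of the abelian case is a coordinate-free version of the first integrals in \cite{HilAn,Red}. The negative result rests on an obstruction of the kind introduced by Singer \cite{Singer} for Liouvillian solutions and extended by Casale \cite{Casale} to transversely projective foliations. The known formulas for barriers are parametric, so we prove a version that allows composition and inversion. Earlier transcendence results for affine spheres, such as the Painlev\'e III solutions in \cite{DP}, concern the metric of a surface in a conformal coordinate. The resonance in Lemma \ref{lem:alg} below is an ODE counterpart of the logarithmic obstruction in the boundary expansion of \eqref{eq:ma}, studied by Marugame \cite{Marugame}.

\section{Preliminaries}

All cones are proper: closed, convex, pointed, and with non-empty interior. A cone $K\subset\R^n$ is of \emph{abelian type} if $\Aut(K)$ has a connected abelian subgroup of dimension $n-1$ which contains the homotheties and has generic orbits of dimension $n-1$.

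\paragraph{Closed forms.}
Let $\cF$ be the smallest class of holomorphic germs in one variable which contains the constants and the identity and is closed under
\begin{enumerate}
\item[(a)] arithmetic operations and differentiation;
\item[(b)] solving algebraic equations, and linear ODEs $u^{(j)}+a_1u^{(j-1)}+\dots+a_ju=a_0$, with coefficients in $\cF$;
\item[(c)] composition and local inversion.
\end{enumerate}
At generic points it contains the elementary, Lambert, elliptic, Bessel, and hypergeometric functions, their iterated integrals, and all functions given parametrically by these. We say that $F$ \emph{has a closed form} if the germ of $s\mapsto F(x+su)$ at $s=0$ lies in $\cF$ for almost all $(x,u)\in K^\circ\times\R^n$.

Suppose that locally $F=F_0+\varphi(\tau)$ with elementary $F_0$ and $\tau$, and that $d\tau_x(u)\ne0$. By (a) and (c), the germ above lies in $\cF$ if and only if the germ of $\varphi$ at $\tau(x)$ does.

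\paragraph{Projectively minimal surfaces.}
A smooth strongly convex surface in $\mathbb{RP}^3$ is locally a graph $x=\psi(y,w)$ with $\psi''\succ0$. Let $C_0$ be the trace-free part of $\psi'''$ with respect to the metric $\psi''$. The area element
\begin{equation}\label{eq:area}
|C_0|^2\sqrt{\det\psi''}\;dy\,dw
\end{equation}
is projectively invariant, see \cite[Section 4.1]{Marugame}. The surface is \emph{projectively minimal} if it satisfies the Euler--Lagrange equation of \eqref{eq:area}. A cone $K\subset\R^4$ has \emph{projectively minimal boundary} if every smooth strongly convex open piece of its projectivized boundary has this property.

\section{Cone Families and Main Results}

We use coordinates $(x,y,z,w)^T$ and put $X=x-y^2/(2z)$. A convex function $f$ on an open interval $J$ defines the convex cone
\begin{equation*}
K_f=\cl\{(x,y,z,w)^T:\ z>0,\ w/z\in J,\ X>zf(w/z)\}.
\end{equation*}
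By the classification \cite{Class}, a semi-homogeneous cone in $\R^4$ is of abelian type or isomorphic to one of the following cones $K_f$.
\begin{enumerate}
\item The \emph{mixed-power cones} with exponent $p\in\R\setminus\{0,1\}$:
\begin{equation*}
\begin{aligned}
p>1:&\quad f=w_+^p+c\,w_-^p\ \text{ on }\R\ (c\ge0),\quad\text{or}\quad f=w^p\ \text{ on }(0,\infty);\\
0<p<1:&\quad f=-w^p\ \text{ on }(0,\infty);\\
p<0:&\quad f=w^p\ \text{ on }(0,\infty).
\end{aligned}
\end{equation*}
The cone $K^N_{\gamma,\alpha,\beta}$ of \cite{Red} has exponent $p=2/\gamma>1$.
\item The \emph{logarithmic-parabolic cone}, $f=e^w$ on $\R$, and the \emph{exponential-parabolic cone}, $f=w\log w$ on $(0,\infty)$.
\item The \emph{cylindrical wedge}, $f=0$ on $(-1,1)$, and the \emph{croissant}, $f=|w|$ on $\R$.
\end{enumerate}

Let us explain the passage to this notation. The homogeneous cones $\R_+^4$, $\mathcal L_3\times\R_+$, $\mathcal L_4$ are of abelian type. By \cite[Theorem 2 and Proposition 4]{Class}, a semi-homogeneous cone which is not of abelian type is invariant, in suitable coordinates, under the flows of
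\begin{equation*}
N=\left(\begin{smallmatrix}0&1&0&0\\0&0&1&0\\0&0&0&0\\0&0&0&0\end{smallmatrix}\right),\qquad
A=\left(\begin{smallmatrix}2&0&c_1&c_2\\0&1&0&0\\0&0&0&0\\0&0&c_3&\gamma\end{smallmatrix}\right).
\end{equation*}
Since $2s^{-2}e^{sN}(x,y,z,w)^T\to(z,0,0,0)^T$ as $s\to\infty$, we may assume that $z\ge0$ on $K$ and $(1,0,0,0)^T\in K$. The invariants of $N$ are $X,z,w$, so $K=K_f$ for some $f$. Invariance under $A$ means that $J$ is invariant under the vector field $(\gamma w+c_3)\partial_w$ and that $(\gamma w+c_3)f'=2f+c_2w+c_1$. Affine changes of $w$, positive scaling of $f$, and addition of affine functions to $f$ preserve the isomorphism class. The convex solutions with pointed $K_f$ then give $\mathcal L_3\times\R_+$ and the list above. The nonzero parameters of $A$ are $\gamma=2/p$ in item 1, $c_3=2$ for $e^w$, $\gamma=c_2=2$ for $w\log w$, none for the wedge, and $\gamma=2$ for the croissant.

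\begin{theorem}\label{thm:main}
For a semi-homogeneous cone $K\subset\R^4$ the following are equivalent.
\begin{enumerate}
\item[(i)] The canonical barrier $F$ has a closed form.
\item[(ii)] The boundary of $K$ is projectively minimal.
\item[(iii)] $K$ is of abelian type, or is isomorphic to the cylindrical wedge, the croissant, or a mixed-power cone with $p\in\{2,-2,\frac23\}$.
\end{enumerate}
If these conditions fail, the germ of $s\mapsto F(x+su)$ lies outside $\cF$ for almost all $(x,u)$.
\end{theorem}

\begin{theorem}\label{thm:alg}
For $f=w^{-2}$ the canonical barrier of $K_f$ is given by
\begin{equation}\label{eq:alg1}
e^{F}=\frac{\sqrt6\,\kappa(3\kappa-2)}{4(\kappa-1)^2\,(Xz)^{3/2}w},\qquad
\frac{Xw^2}{z^3}=\kappa^2(3\kappa-2)^{2/3},
\end{equation}
and for $f=-w^{2/3}$ it is given by
\begin{equation}\label{eq:alg2}
e^{F}=\frac{3\sqrt2\,(3\kappa-2)^{2/3}}{4(\kappa-1)^2\,z^2w^2},\qquad
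\frac{X}{w^{2/3}z^{1/3}}=\frac{\kappa-2}{(3\kappa-2)^{1/9}}.
\end{equation}
In each case $\kappa$ is the unique solution of the second equation with $\kappa>1$.
\end{theorem}

Section \ref{sec:min} proves that (ii) and (iii) are equivalent. Section \ref{sec:red} proves Theorem \ref{thm:alg} and that (iii) implies (i). Sections \ref{sec:crit} and \ref{sec:abel} exclude closed forms on all other cones.

\section{Projective Minimality of the Boundary}\label{sec:min}

\begin{lemma}\label{lem:algebra}
Let $K\subset\R^n$ be of abelian type, and let $\mathfrak g$ be the Lie algebra of the abelian subgroup. Then $\mathfrak g$ is a hyperplane in an $n$-dimensional commutative matrix algebra $\mathcal A$ which has a cyclic vector.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the associative algebra generated by $\mathfrak g$. If $\mathcal Ax=\R^n$ for some $x$, then $a\mapsto ax$ is bijective by commutativity, and we are done.

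Otherwise $\mathcal Ax=\mathfrak gx=:W$ for generic $x\in K^\circ$, and $\mathfrak g|_W=\mathcal A|_W$ is an algebra. It has no element $\nu\ne0$ with $\nu^2=0$, because $K$ would contain the line $x+\R\nu x$. It has no factor $\CC$, because $K$ would contain an affine plane. Hence it is isomorphic to $\R^{n-1}$, and $x$ is a sum of common eigenvectors of $\mathfrak g$. Thus $\mathfrak g$ is diagonalizable, and we replace $\mathcal A$ by the algebra of all diagonal matrices. \qed
\end{proof}

A cyclic vector identifies $\R^n$ with $\mathcal A$ and itself becomes the unit $1$. The non-cyclic vectors form the union of the finitely many maximal ideals.

\paragraph{Cones of abelian type.}
A strongly convex piece of the boundary has no planar open subset, so cyclic vectors are dense in it. Near one of them use $\log x\in\mathcal A/\R1$ as a chart of $\mathbb{RP}^3$. All translations of this chart are projective maps, and the boundary, being an orbit, is a plane in it. A plane satisfies the Euler--Lagrange equation of every translation-invariant Lagrangian. Hence (ii) holds.

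\paragraph{The cones $K_f$.}
The strongly convex pieces are the parts of the graph $\psi=y^2/2+f(w)$ where $f''>0$. The wedge and the croissant have none, so (ii) holds for them.

The density \eqref{eq:area} depends only on $\psi''$ and $\psi'''$, which on our graphs depend only on $w$. Its Euler--Lagrange equation is therefore that of the one-dimensional density
\begin{equation*}
\tfrac14(f''')^2(f'')^{-5/2}=4(q')^2,\qquad q=(f'')^{-1/4}.
\end{equation*}
Since $\delta q=-\frac14q^5\,\delta f''$, this equation is $(q^5q'')''=0$. For $q=|w|^a$ it reads
\begin{equation*}
a(a-1)(3a-1)(2a-1)=0 .
\end{equation*}
A mixed-power cone has $a=(2-p)/4$ with $p\neq0$, which leaves $p=2,-2,\frac23$. The equation fails for $f=w\log w$, where $a=\frac14$, and for $f=e^w$, where $q=e^{-w/4}$. Thus (ii) and (iii) are equivalent.

\section{The Reduced Equations and Their Integrable Cases}\label{sec:red}

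Whenever $F=F_0+\varphi(\tau)$, dots denote $\tau$-derivatives and $\xi=\dot\varphi$.

\subsection{Cones of abelian type}\label{ssec:ab}

This subsection holds in every dimension. Identify $\R^n$ with $\mathcal A$ by a cyclic vector in $K^\circ$, and write $\mathfrak g=\ker\ell$, so that $\ell(1)=0$. Near $1$, relation \eqref{eq:aut} gives
\begin{equation*}
F=-\tr\log x+\varphi(\tau),\qquad \tau=\ell(\log x).
\end{equation*}
Put $B_\xi(u,u')=\tr(uu')-\xi\,\ell(uu')$. Then $F''(x)[xu,xu']=B_\xi(u,u')+\dot\xi\,\ell(u)\ell(u')$, and \eqref{eq:ma} becomes
\begin{equation}\label{eq:PM}
P(\xi)+M(\xi)\dot\xi=e^{2\varphi}
\end{equation}
with polynomials $P=\det B_\xi$ and $M$. Where $P\ne0$, define $a\in\mathcal A$ by $\ell=B_\xi(a,\cdot)$. Then
\begin{equation*}
M=P\,\ell(a),\qquad P'=-P\tr a,\qquad 0=\ell(1)=\tr a-\xi\,\ell(a).
\end{equation*}
So either $\xi M=-P'$, and $e^\varphi+Pe^{-\varphi}$ is a first integral of \eqref{eq:PM}, or $P\equiv0$, and $e^{2\varphi}-2\int\xi M\,d\xi$ is one. If $\xi$ is constant, $\varphi$ is affine. Otherwise $e^\varphi$ is algebraic in $\xi$ and $\tau=\int d\varphi/\xi$. Hence $F$ has a closed form.

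\subsection{Cylindrical wedge and croissant}

On every cone $K_f$, invariance under $N$ gives $F=\Phi(X,z,w)$. At $y=0$ we have $F''=\Phi''\oplus(-\Phi_X/z)$. The differential equation in \eqref{eq:ma} is therefore equivalent to
\begin{equation}\label{eq:Phi}
-\Phi_X\det\Phi''=z\,e^{2\Phi}.
\end{equation}

On the wedge, \eqref{eq:aut} gives $\Phi=-\frac32\log X-\frac52\log(z\,u(t))$ with $t=w/z$. Equation \eqref{eq:Phi} becomes $u^4u''=-16/225$, which is solved by its energy integral and one quadrature.

On the croissant, $\Phi=-\frac32\log z-\frac52\log(X u(t))$ with $t=w/X$, and we obtain
\begin{equation*}
mu^3u''=-c,\qquad m=u-tu',\qquad c=16/375 .
\end{equation*}
Put $s=t/u$. From $m'=-tu''$ and $s'=m/u^2$ it follows that $2m^3-3cs^2$ is constant. Thus $m$ is algebraic in $s$, and $s'=ms^2/t^2$ is separable. Both barriers have a closed form.

\subsection{Mixed-power and parabolic cones}\label{ssec:common}

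For the cones in items 1 and 2 we show that \eqref{eq:Phi} takes the common form
\begin{equation}\label{eq:common}
P(\xi)\Big(1-\frac{U(\xi)}{\xi}\,\dot\xi\Big)=\pm e^{2\varphi},
\end{equation}
where $PU/\xi$ is a polynomial and
\begin{equation}\label{eq:PU}
P=\mathrm{const}\cdot(\xi-r_1)^2(\xi-r_2)(\xi-r_3),\quad
U=\frac{3/2}{\xi-r_1}+\frac{3/2}{\xi-r_2}+\frac1{\xi-r_3}.
\end{equation}

\paragraph{Mixed-power cones.}
Write $(x_1,x_2,x_3)=(X,z,w)$, $a=(-\frac1p,\frac1p-1,1)$, and $b=(\frac32,\frac32,1)$. On each part of $K^\circ$ where $X$ and $w$ have fixed nonzero signs, \eqref{eq:aut} gives
\begin{equation*}
\Phi=-\sum b_i\log|x_i|+\varphi(\tau),\qquad \tau=\sum a_i\log|x_i| .
\end{equation*}
With $m_i=b_i-a_i\xi$ we have $x_i\Phi_i=-m_i$ and $x_ix_j\Phi_{ij}=m_i\delta_{ij}+a_ia_j\dot\xi$. Since $\sum a_i=0$, also $\xi\sum a_i^2/m_i=\sum a_ib_i/m_i$. The matrix determinant lemma now gives \eqref{eq:common}, with the sign of $X$ on the right, $P=m_1^2m_2m_3$, and $r_i=b_i/a_i$:
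\begin{equation}\label{eq:roots}
r_1=-\frac{3p}2,\qquad r_2=-\frac{3p}{2(p-1)},\qquad r_3=1 .
\end{equation}

If $p=2$, then $r_1=r_2$ and $U=P'/P$. In this case $\pm e^\varphi+Pe^{-\varphi}$ is a first integral, and $F$ has a closed form as in Section \ref{ssec:ab}.

\paragraph{Logarithmic-parabolic cone.}
Here $\Phi=-\frac32\log X-\frac52\log z+\varphi(\tau)$ with $\tau=\log(X/z)-w/z$. Every orbit meets $\{z=1,\ w=0\}$. There, in the frame $(X\partial_X,\partial_z,\partial_w)$,
\begin{equation*}
\Phi''=\left(\begin{smallmatrix}3/2-\xi&0&0\\0&5/2+\xi&\xi\\0&\xi&0\end{smallmatrix}\right)+\dot\xi\,aa^T,\qquad a=(1,-1,-1)^T .
\end{equation*}
By equivariance,
\begin{equation}\label{eq:detexp}
\det\Phi''=\frac{(\xi-\frac32)\,\xi^2}{X^2z^4}\Big(1-\frac U\xi\,\dot\xi\Big),\qquad U=\frac{3/2}{\xi-3/2}+\frac{5/2}{\xi}.
\end{equation}
As $-X\Phi_X=\frac32-\xi$, we obtain \eqref{eq:common} with $(r_1,r_2,r_3)=(\frac32,0,0)$.

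\paragraph{Exponential-parabolic cone.}
The ansatz is the previous one with $(X,z,w)$ replaced by $(z,w,-X)$, so \eqref{eq:detexp} holds with denominator $z^2w^4$. Now $-w\Phi_X=-\xi$, and we obtain \eqref{eq:common} with $(r_1,r_2,r_3)=(0,\frac32,0)$.

\subsection{The exponents \texorpdfstring{$-2$ and $2/3$}{-2 and 2/3}}

\begin{proof}[of Theorem \ref{thm:alg}]
The right-hand sides of the second equations in \eqref{eq:alg1} and \eqref{eq:alg2} have positive derivative. They map $(1,\infty)$ onto $(1,\infty)$ and $(-1,\infty)$, respectively. So $\kappa$ and $F$ are analytic on $K_f^\circ$. We verify the three conditions in \eqref{eq:ma}.

The first two columns below are read off from the formulas. In both cases they give $\xi=-1/(\kappa-1)$. Since $\{r_1,r_2\}=\{3,-1\}$, it follows that
\begin{equation*}
U=\frac{4(2\kappa-1)(\kappa-1)}{\kappa(\kappa-2)(3\kappa-2)},
\end{equation*}
and this gives the last two columns.
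\begin{equation*}
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c|c|c}
p&\pm e^{2\varphi}&d\tau/d\kappa&P&\ 1-U\dot\xi/\xi\\\hline
-2\ &\frac{3\kappa^2(3\kappa-2)^2}{8(\kappa-1)^4}&\frac{2(2\kappa-1)}{\kappa(3\kappa-2)}&\ \frac{3\kappa(\kappa-2)(3\kappa-2)^2}{8(\kappa-1)^4}\ &\frac{\kappa}{\kappa-2}\\
\frac23&\ \frac{9(\kappa-2)^3(3\kappa-2)}{8(\kappa-1)^4}\ &\ \frac{-2(2\kappa-1)}{(\kappa-2)(3\kappa-2)}\ &\frac{9\kappa(\kappa-2)^2(3\kappa-2)}{8(\kappa-1)^4}&\frac{\kappa-2}{\kappa}
\end{array}
\end{equation*}
Thus \eqref{eq:common} holds, and $\det F''=e^{2F}$ on all of $K_f^\circ$ by continuity.

For $\kappa>2$ we have $X>0$ and all $m_i>0$. Then $F''$ is a rank-one perturbation of a positive definite matrix and has positive determinant, so $F''\succ0$. Since the determinant never vanishes, $F''\succ0$ everywhere.

At a boundary point with $zw\ne0$ we have $\kappa\to1$, hence $F\to+\infty$. Using $Xz\le xz$, both formulas give $e^{-F}\le\mathrm{const}\cdot(z^2w^2+|xz|^{3/2}w)$. This covers the boundary points with $zw=0$. \qed
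\end{proof}

This completes the proof that (iii) implies (i).

\section{An Obstruction to Closed Forms}\label{sec:crit}

\begin{proposition}\label{prop:crit}
Let $R\in k=\CC(\eta,v)$ and $D=\partial_\eta+R\,\partial_v$. If the equation $dv/d\eta=R(\eta,v)$ has a non-algebraic solution in $\cF$, then there exists $S\in k$ with
\begin{equation}\label{eq:S}
DS+2R_vS+R_{vvv}=0 .
\end{equation}
\end{proposition}

Equation \eqref{eq:S} says that the foliation defined by $D$ is transversely projective, cf.\ \cite{Casale}. We first describe $\cF$ by differential forms, in the spirit of Rosenlicht \cite{Ros}, so that no independent variable is singled out.

Consider finitely generated fields $L\supsetneq\CC$ of meromorphic germs at a point which are closed under $d/db$ for one, and hence for every, nonconstant $b\in L$. Let $\Omega$ be the space of K\"ahler differentials of $L$ over $\CC$. Let $\Omega^0$ be the subspace annihilating the derivation $d/db$; it does not depend on $b$. Call $L$ \emph{tame} if $\Omega^0$ is spanned by finite sets $\Theta_1,\dots,\Theta_r$ such that, with $\langle\cdot\rangle$ denoting the $L$-span,
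\begin{equation}\label{eq:tame}
d\omega\in\langle\Theta_i\rangle\wedge\langle\Theta_i\rangle+\langle\Theta_1,\dots,\Theta_{i-1}\rangle\wedge\Omega\qquad\text{for all }\omega\in\Theta_i .
\end{equation}

\begin{lemma}\label{lem:tame}
For every $u\in\cF$ some tame field contains both $\eta$ and $u(\eta)$.
\end{lemma}
\begin{proof}
The field $\CC(\eta)$ is tame with $r=0$. The compositum of two tame fields with a common nonconstant element is tame: concatenate the two lists. This handles (a) and puts the coefficients in (b) into one tame field $L$.

A finite extension of $L$ is tame with the same list. For a linear ODE, pass to a homogeneous system $\Psi'=H\Psi$ over $L$ and adjoin the entries of a fundamental matrix $\Psi$. Append the set of entries of $\Theta=\Psi^{-1}(d\Psi-H\Psi\,d\eta)$ to the list. Condition \eqref{eq:tame} holds because
\begin{equation*}
d\Theta+\Theta\wedge\Theta=-\Psi^{-1}\big((dH-H'd\eta)\wedge d\eta\big)\Psi ,
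\end{equation*}
and the entries of $dH-H'd\eta$ lie in the span of the old list.

Finally, tameness is preserved when a nonconstant germ $g$ is substituted into all elements of a field. Taking $g=u^{-1}$ handles inversion. For $u\circ g$, substitute $g$ into the field of $u$ and take the compositum with the field of $g$. These two fields share the element $g$. \qed
\end{proof}

\begin{proof}[of Proposition \ref{prop:crit}]
\emph{Step 1: a derivation commuting with $D$.}
Let $L$ be a tame field containing $\eta$ and the solution $v$. Since $v$ is not algebraic, $k\subset L$, and $d/d\eta$ extends $D$ to $L$. Let $\mathcal E_i$ be the $L$-space of $\CC$-derivations of $L$ annihilated by $d\eta,\Theta_1,\dots,\Theta_i$. We have $\mathcal E_0v\ne0$ and $\mathcal E_r=0$, so there is an $i$ with $\mathcal E_{i-1}v\ne0$ and $\mathcal E_iv=0$.

Choose $\omega_1,\dots,\omega_l\in\Theta_i$ forming a basis of $(\mathcal E_{i-1}/\mathcal E_i)^*$. Some member of the dual basis is represented by an $E\in\mathcal E_{i-1}$ with $Ev\ne0$. Let $Z\in\mathcal E_i\cup\{D\}$ and $Z'\in\{D,E\}$. Let $\omega$ be $d\eta$, one of the $\omega_j$, or an element of $\Theta_1\cup\dots\cup\Theta_{i-1}$. Then $\omega(Z)$ and $\omega(Z')$ are constants, and $d\omega(Z,Z')=0$ by \eqref{eq:tame}. Hence $\omega([Z,Z'])=0$, that is, $[Z,Z']\in\mathcal E_i$. The subfield of $L$ annihilated by $\mathcal E_i$ is therefore stable under $D$ and $E$, and they commute on it. This subfield contains $k$.

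\emph{Step 2: a first integral of the variational equations.}
Take indeterminates $v_1,v_2,\dots$, and put $k_m=k(v_1,\dots,v_m)$ and $v(\varepsilon)=v+\sum v_j\varepsilon^j$. Extend $D$, and define derivations $e_j$ for $j\ge-1$, by
\begin{equation*}
Dv(\varepsilon)=R(\eta,v(\varepsilon)),\qquad e_j\eta=0,\qquad e_jv(\varepsilon)=\varepsilon^{j+1}\partial_\varepsilon v(\varepsilon).
\end{equation*}
Then $[D,e_j]=0$ and $[e_i,e_j]=(i-j)e_{i+j}$. On $k_m$, $m\ge1$, we have $e_{m-1}=v_1\partial/\partial v_m$ and $e_j=0$ for $j\ge m$. The derivation $e_0$ measures the weight, where $v_j$ has weight $j$.

By Step 1, the $k$-homomorphism $k[v_1,v_2,\dots]\to L$ with $v_j\mapsto E^jv/j!$ commutes with $D$. Its kernel does not contain $v_1$, and it is nonzero because $L$ is finitely generated. Let $j$ be minimal such that the kernel meets $k[v_1,\dots,v_j]$ nontrivially. The intersection is a prime ideal of height one, generated by an irreducible $Q$. As $D$ preserves weights, $DQ\in kQ$. Hence $e_{j-1}Q/Q$ is annihilated by $D$. It does not lie in $\CC$, since $Q$ involves $v_j$ and is not proportional to $v_1$.

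\emph{Step 3: reduction to order three.}
This step is a form of Lie's argument on finite-dimensional algebras of vector fields on a line. Let $m\ge0$ be minimal such that the field $\mathcal I=\{h\in k_m:Dh=0\}$ differs from $\CC$. Put $\sigma=6(v_3/v_1-v_2^2/v_1^2)$. We claim that $D$ annihilates an element of one of the forms
\begin{equation}\label{eq:forms}
s\,v_1^{\,\nu}\quad(s\ne0,\ \nu\in\mathbb Z\setminus\{0\}),\qquad \frac{2v_2}{v_1}+s\,v_1,\qquad \sigma+s\,v_1^2,
\end{equation}
with $s\in k$. If $m=0$, take $h_vv_1=e_{-1}h$ for some $h\in\mathcal I\setminus\CC$. If $m=1$, take a term of the Laurent expansion in $v_1$ of such an $h$.

Let $m\ge2$. The constants of a differential field are linearly disjoint from any differential subfield over the constants of that subfield \cite[Chapter II, \S1]{Kolchin}. Applied to $k_{m-1}\subset k_m$, this shows that $\mathcal I$ has transcendence degree one over $\CC$. The kernel of $e=e_{m-1}$ on $\mathcal I$ is $\CC$. So for $j\ge0$ we have $e_j=h_je$ on $\mathcal I$, with $h_j\in\mathcal I$.

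The brackets $[e,e_j]$ give $eh_0=m-1$ and $h_j\in\CC$ for $j\ge1$. Then $[e_j,e_0]=je_j$ gives $h_j=0$ for $1\le j\le m-2$. For $m\ge4$ this contradicts $[e_{m-2},e_1]=(m-3)e$. Hence $m\le3$. Moreover $e_0h_0=(m-1)h_0$. If $m=2$, then $2h_0-2v_2/v_1$ has weight one and is annihilated by $e_1$, so it lies in $kv_1$. If $m=3$, then $3h_0-\sigma$ has weight two and is annihilated by $e_2$ and $e_1$, so it lies in $kv_1^2$. This proves the claim.

If $h$ has the first form in \eqref{eq:forms}, then $e_{-1}h/(\nu h)$ has the second. If $h$ has the second form, then $e_{-1}h-h^2/2$ has the third. So in every case $D(\sigma+Sv_1^2)=0$ for some $S\in k$. Since $Dv_1=R_vv_1$ and $D\sigma=R_{vvv}v_1^2$, this is \eqref{eq:S}. \qed
\end{proof}

\section{The Abel Equation of the Nonabelian Cones}\label{sec:abel}

Suppose that (iii) fails. Then $K$ is one of the cones of Section \ref{ssec:common}, and $r_1\ne r_2$.

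The function $\xi$ is not constant on any interval. Otherwise $\varphi$ would be constant there by \eqref{eq:common}. By analyticity, $e^{-2F}$ would then be a nonzero multiple of $X^3z^3w^2$, $X^3z^5$, or $z^3w^5$, respectively, on all of $K^\circ$. These functions do not vanish on the strongly convex part of the boundary, contrary to \eqref{eq:ma}.

Outside a discrete set of values of $\tau$ we may thus use $\xi$ as the independent variable. Put
\begin{equation*}
Y=\pm\frac{e^{2\varphi}}{P}=1-U\frac{d\xi}{d\varphi},\qquad v=\frac{1+Y}{1-Y}.
\end{equation*}
Then $v\ne\pm1$, and $d\log Y/d\xi=2U/(1-Y)-P'/P=Uv+(U-P'/P)$. Let $\eta$ be the affine function of $\xi$ which sends $r_1,r_2$ to $-1,1$, and let $\rho$ be its value at $r_3$. From now on $U$ denotes the coefficient of the form $U\,d\xi$ in the coordinate $\eta$. By \eqref{eq:PU} we arrive at the Abel equation
\begin{equation}\label{eq:abel}
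\begin{gathered}
\frac{dv}{d\eta}=R(\eta,v)=\frac12(v^2-1)(Uv+V),\\
U=\frac{3\eta}{\eta^2-1}+\frac1{\eta-\rho},\qquad V=\frac1{\eta^2-1}.
\end{gathered}
\end{equation}
The logarithmic-parabolic and exponential-parabolic cones have $\rho=1$ and $\rho=-1$. For the mixed-power cones, \eqref{eq:roots} gives
\begin{equation*}
\rho=\frac{(p+2)(3p-2)}{3p(p-2)} .
\end{equation*}
So $\rho\ne0$ whenever (iii) fails. At infinity,
\begin{equation}\label{eq:inf}
U=4\eta^{-1}+\rho\,\eta^{-2}+O(\eta^{-3}),\qquad V=\eta^{-2}+O(\eta^{-4}).
\end{equation}

\begin{lemma}\label{lem:alg}
For $\rho\ne0$ the only algebraic solutions of \eqref{eq:abel} are $v=\pm1$.
\end{lemma}
\begin{proof}
Expand any other algebraic solution in a Puiseux series at infinity, and let $Y=(v-1)/(v+1)\sim c\,\eta^\nu$. From $Y'/Y=Uv+V$ we get $v\to\nu/4$. But $\nu>0$ forces $v\to-1$, and $\nu<0$ forces $v\to1$. Hence $\nu=0$ and $v\to0$. By \eqref{eq:abel} and \eqref{eq:inf},
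\begin{equation*}
(2\eta^2v)'=-1-\rho v+O\big(|\eta v^3|+|v|^2+|\eta|^{-2}\big).
\end{equation*}
If $\eta v$ were unbounded, the left side would have the exact order of $\eta v$ and the right side a smaller order. So $v=O(\eta^{-1})$, and then $v\sim-1/(2\eta)$. The right side now contains the term $\rho/(2\eta)$. The derivative of a Puiseux series has no such term. \qed
\end{proof}

For $\rho=0$ there are the rational solutions $v=1/(1-2\eta)$ and $v=-1/(1+2\eta)$. They are the source of Theorem \ref{thm:alg}.

\begin{lemma}\label{lem:noS}
For $\rho\ne0$ and $R$ as in \eqref{eq:abel}, equation \eqref{eq:S} has no solution $S\in\CC(\eta,v)$.
\end{lemma}
\begin{proof}
Put $g=v^2-1$ and $T=g^2S+\frac32g$. Since $Dg=vg(Uv+V)$ and $R_{vvv}=3U$, equation \eqref{eq:S} becomes
\begin{equation}\label{eq:T}
DT+gUT=\tfrac32\,g\,(U+Vv).
\end{equation}
Regard $T$ as a rational function of $v$ over the algebraic closure of $\CC(\eta)$.

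\textbf{Case 1:} $T$ is a polynomial in $v$. If its degree is $j\ge0$, the left side of \eqref{eq:T} has degree exactly $j+2$. So $T=c_1v+c_0$. Setting $v=\pm1$ shows that $c_0$ and $c_1$ are constant. The coefficient of $v^3$ gives $c_1U=V$, which contradicts \eqref{eq:inf}.

\textbf{Case 2:} $T$ has a pole, with leading term $c(\eta)(v-v_0(\eta))^{-j}$. The pole of order $j+1$ in \eqref{eq:T} must cancel, so $v_0$ solves \eqref{eq:abel}. By Lemma \ref{lem:alg}, all poles are at $v_0=\pm1$. The pole of order $j$ then gives $c'/c=j(U\pm V)$, so $c$ grows like $\eta^{4j}$. Hence the expansion of $T$ at $\eta=\infty$ has the form
\begin{equation*}
T=\eta^\nu\,T_0(v)\big(1+\lambda(v)\eta^{-1}+O(\eta^{-2})\big),\qquad \nu\ge4,
\end{equation*}
with rational $T_0\ne0$ and $\lambda$. By \eqref{eq:T}, $DT/T+gU=O(\eta^{-5})$. The coefficients of $\eta^{-1}$ and $\eta^{-2}$ yield in turn
\begin{equation*}
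2gv\,\frac{T_0'}{T_0}=-(\nu+4g),\qquad 2gv\lambda'-\lambda=\frac{\nu\rho}4+\frac{\nu+4g}{4v}.
\end{equation*}
Thus the rational function $\mu=\lambda+\nu\rho/4+1/(2v)$ satisfies
\begin{equation*}
2v(v^2-1)\mu'-\mu=\frac{\nu-2}{4v}.
\end{equation*}
A pole of $\mu$ of order $j$ at $\pm1$ or at $0$ reappears on the left with the nonzero factor $-4j-1$ or $2j-1$. A pole anywhere else, including $\infty$, reappears with higher order. Therefore $\mu=a/v+b$, and the left side equals $-2av+a/v-b$. This forces $a=0$ and $\nu=2$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
By Sections \ref{sec:min} and \ref{sec:red}, it remains to prove the last assertion when (iii) fails. Suppose that the germ of $\varphi$ at a point outside the discrete exceptional set lies in $\cF$. Then $v$, as a function of $\eta$, is a solution of \eqref{eq:abel} in $\cF$ different from $\pm1$. By Lemma \ref{lem:alg} it is not algebraic. Proposition \ref{prop:crit} then contradicts Lemma \ref{lem:noS}. Hence the germ of $s\mapsto F(x+su)$ lies outside $\cF$ for almost all $(x,u)$. \qed
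\end{proof}

\section{Conclusion}

On a semi-homogeneous cone in $\R^4$, the canonical barrier has a closed form exactly when the boundary is projectively minimal. The mixed-power cones with $p\ne2$ and the two parabolic cones are all governed by the Abel equation \eqref{eq:abel}. When its parameter $\rho$ vanishes, the barrier is the logarithm of an algebraic function. Otherwise no formula in $\cF$ exists, explicit or parametric, so the numerical approach proposed in \cite{Red} cannot be replaced by one.

The cone over $\{x\ge y^2+w^4\}$ is a simple example without a closed form. Since the canonical barrier of a product is the sum of the barriers of the factors, its products with orthants give semi-homogeneous examples in every dimension $n\ge4$. Three is thus the largest dimension in which all semi-homogeneous cones can be treated as in \cite{HilAn}. We make no claim about a criterion for $n\ge5$ beyond the abelian case of Section \ref{ssec:ab}.

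\end{document}
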